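# Asynchronous Gossip Optimization Without Consensus: A Cube-Root Law for Uncoordinated Constant Stepsizes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the asynchronous gossip subgradient method with uncoordinated constant stepsizes, when arbitrary convex functions are placed on the nodes in random order. In fixed dimension, we determine the worst-case limiting error, averaged over the agents, on every static network and at every stepsize, up to a polylogarithmic factor. With $m$ agents, stepsizes of order $\omega$ and uniform neighbor selection, the error is $O(\omega^{1/3}+m^{-1/2})$ on every connected network, static or time-varying. The bound contains no spectral gap and does not grow with $m$. The exponent $1/3$ is attained on a ring, where the agents stay far from consensus.

## 1 Introduction

Sundhar Ram, Nedić and Veeravalli [1] analyzed a subgradient method built on the gossip protocol of [2], in which each agent picks its own constant stepsize. They sought limiting error bounds that scale well with the network, and they left dynamic topologies open. Their bounds, like the later ones in [3], contain two obstacles to scaling. One term is proportional to the stepsize divided by the spectral gap. Another measures the imbalance among the stepsizes and does not vanish with them. On a long ring, no fixed stepsize gives a useful guarantee.

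We show that large errors arise only from exceptional placements of the functions. Let $g_i(\tau)$ be the expected time that the gossip random walk started at $i$ spends at $i$ before an independent exponential time of mean $\tau$. For a random placement, the worst-case limiting error in fixed dimension is, up to a polylogarithmic factor,
$$\Psi(\omega)=\frac1m\sum_{i=1}^m\ \inf_{\tau>0}\Big\{\frac1{\omega\tau}+\omega\,g_i(\tau)\Big\}$$
(Propositions 1 and 3). With uniform neighbor selection, this quantity is $O(\omega^{1/3}+m^{-1/2})$ on every connected graph. The upper bound extends to changing topologies, and to mobile agents with an arbitrary initial placement. Proposition 2 gives a dimension-free counterpart for the current iterate of each agent.

The usual analyses [1, 3, 4, 5] first show that the agents nearly agree. This route is closed here, because the agents need not agree (Proposition 4). Two earlier works are closest to ours. Neglia et al. [6] showed that random partitioning of the data improves the constants for the synchronous subgradient method, but their limiting bound still contains the inverse spectral gap. Vogels, Hendrikx and Jaggi [7] obtained gap-free bounds for smooth objectives, in terms of the heterogeneity pattern and an effective number of neighbors that is akin to $\tau/g_i(\tau)$. Further spectral refinements for smooth objectives appear in [8, 9]. We know of no earlier limiting bound for heterogeneous nonsmooth functions that is small on all large connected networks at a fixed stepsize, and of no earlier two-sided characterization. The mechanism is a competition between disorder and elastic energy, as in the random-field argument of Imry and Ma [10].

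## 2 Problem, algorithm and assumptions

Norms are Euclidean unless marked otherwise, $\mathbf 1$ is the all-ones vector, and $P_X$ is the projection on $X$. There are $m\ge2$ agents, and the problem is
$$\text{minimize }\ f(x)=\frac1m\sum_{\ell=1}^m f_\ell(x)\quad\text{subject to }\ x\in X\subseteq\mathbb R^n. \tag{1}$$
We use the average, rather than the sum used in [1], so that networks of different sizes can be compared. A *placement* is a permutation $\pi$ of $\{1,\dots,m\}$, and agent $i$ holds the function $h_i=f_{\pi(i)}$.

The agents have independent Poisson clocks of rate 1. If the clock of $i$ ticks at time $t$, then $i$ meets an agent $j\ne i$ chosen with probability $P_{ij}(t)$. The matrix $P(t)$ is deterministic and piecewise constant, and the network is *static* if it is constant. When $i$ and $j$ meet, they perform the update of [1]:
$$v=\tfrac12(x_i+x_j),\qquad x_\ell^+=P_X\big[v-\alpha_\ell(\nabla h_\ell(v)+\epsilon_\ell)\big]\quad\text{for }\ell\in\{i,j\}. \tag{2}$$
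Here $\nabla h_\ell$ is a subgradient, $\epsilon_\ell$ is a stochastic error, and $\alpha_\ell>0$ is a constant stepsize. The other agents keep their iterates, and the initial points lie in $X$.

The pair $\{i,j\}$ meets at rate $r_{ij}=P_{ij}+P_{ji}$. Agent $i$ updates at rate $\gamma_i=\sum_j r_{ij}\ge1$, and $\sum_i\gamma_i=2m$. As in [1], the relevant stepsizes are $\omega_i=\gamma_i\alpha_i$. We let $\omega$ and $\rho$ be numbers such that
$$\omega/\rho\le\omega_i(t)\le\omega\qquad\text{for all } i \text{ and } t.$$
In particular, $\alpha_i\le\omega$.

**Assumption 1** *The set $X$ is convex and compact, with diameter at most $D$. Each $f_\ell$ is convex on an open set containing $X$, and its subgradients on $X$ have norm at most $C$.*

We fix a solution $x^*$ of (1). Adding constants to the functions changes nothing, so we take $f_\ell(x^*)=0$ for all $\ell$. Then $f(x)\ge0$ is the suboptimality of $x\in X$.

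**Assumption 2** *Given the placement, the past and the current meeting, each error has mean zero and second moment at most $\nu^2$. Future meetings are independent of the past.*

We write $G=C+\nu$. The next assumption is the one that we add to the model of [1].

**Assumption 3** *The placement is uniformly distributed and independent of the meetings and the initial points.*

The functions themselves remain arbitrary. The assumption describes shuffled data, and also fixed functions on a random network whose law is invariant under relabeling, provided that the stepsizes are chosen without regard to the functions. The last assumption is needed only for the bounds that are uniform over networks.

**Assumption 4** *At each time there is a connected undirected graph, with degrees $d_i$, such that $P_{ij}(t)=1/d_i$ for every neighbor $j$ of $i$.*

We measure performance by
$$e_T=\frac1{mT}\int_0^T\sum_{i=1}^m\mathsf E[f(x_i(t))]\,dt,$$
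and we call $\limsup_{T\to\infty}e_T$ the *limiting error*. By convexity, $e_T$ bounds the mean suboptimality of the agents' running averages.

We repeatedly use the compensation formula for Poisson processes. It states that the time derivative of the expectation of a function of the state is the sum, over all pairs, of $r_{ij}(t)$ times the expected change caused by a meeting of $\{i,j\}$ at time $t$.

## 3 Preliminaries

For $u\in\mathbb R^m$ and for $x=(x_1,\dots,x_m)$ with vector or scalar entries, define
$$[Lu]_i=\frac12\sum_j r_{ij}(u_i-u_j),\qquad Q(x)=\frac12\sum_{\{i,j\}}r_{ij}\|x_i-x_j\|^2,$$
so that $Q(u)=u^TLu$. For $\tau,a>0$, let
$$g_i(\tau)=\big[(L+I/\tau)^{-1}\big]_{ii},\qquad \Psi(a)=\frac1m\sum_i\inf_{\tau>0}\Big\{\frac1{a\tau}+a\,g_i(\tau)\Big\}. \tag{3}$$
We add a subscript $t$ when the dependence on time matters. Since $\tau/m\le g_i(\tau)\le\tau$, we have $2/\sqrt m\le\Psi(a)\le2$. Let $\Phi(t,s)$ be the transition matrix of $\dot u=-L_tu$. It is doubly stochastic.

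The first lemma is a return probability estimate of a standard type (see [11]).

**Lemma 1.** *Let Assumption 4 hold. Then $[\Phi(t,s)]_{ij}\le 1/m+6/\sqrt{t-s}$ for $t>s$. Moreover, at every time,*
$$g_i(\tau)\le\frac\tau m+11\sqrt\tau,\qquad \Psi(a)\le12\,a^{1/3}+\frac2{\sqrt m}.$$

*Proof.* Let $p$ be a nonuniform probability vector. Put $u=p-\mathbf 1/m$, $M=\max_ju_j$ and $U=\{j: u_j>M/2\}$. Then $|U|\le2/M$, the complement of $U$ is nonempty, and $\|u\|^2=p^Tu\le M$.

Take a shortest path $j_0,\dots,j_k$ from a maximizer of $u$ to the complement of $U$. All neighbors of $j_0,\dots,j_{k-2}$ lie in $U$, and no vertex is adjacent to more than three vertices of a shortest path. Hence $\sum_{\ell\le k-2}d_{j_\ell}\le3|U|$.

Every edge at a vertex $j$ has weight at least $1/(2d_j)$ in $Q$. If $j_{k-1}$ has $q\ge1$ neighbors outside $U$, then its degree is at most $q|U|$. These $q$ edges therefore contribute at least $(u_{j_{k-1}}-M/2)^2/(2|U|)$ to $Q(u)$. The Cauchy–Schwarz inequality along the path gives $(M/2)^2\le8|U|\,Q(u)$, so that
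$$Q(u)\ge M^3/64\ge\|u\|^6/64 .$$

Along $\dot p=-L_tp$, the quantity $y=\|u\|^2$ thus satisfies $\dot y\le-y^3/32$. It is at most $4/\sqrt s$ after $s$ time units. This estimate applies to the columns of $\Phi$ and, by reversing time, to its rows. Splitting $[s,t]$ at its midpoint and using the Cauchy–Schwarz inequality proves the first claim.

For the second claim, apply the first to a frozen network in $g_i(\tau)=\int_0^\infty e^{-s/\tau}[e^{-sL}]_{ii}\,ds$. For the third, take $\tau=\min\{a^{-4/3},\sqrt m/a\}$ in (3). □

The next lemma allows each agent to have its own time scale $\tau$.

**Lemma 2.** *With $S$ ranging over positive definite diagonal matrices,*
$$\inf_S\big\{a^{-1}\operatorname{tr}S+a\operatorname{tr}(L+S)^{-1}\big\}\le m\Psi(a).$$

*Proof.* Let $K=L+\delta I$ with $\delta>0$. Let $S$ minimize $a^{-2}\operatorname{tr}S+\operatorname{tr}(K+S)^{-1}$ over nonnegative diagonal matrices, and let $A=(K+S)^{-1}$ have columns $A_i$. The optimality conditions say that $\|A_i\|^2\le a^{-2}$, with equality when $S_{ii}>0$. Thus
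$$a^{-2}\operatorname{tr}S=\operatorname{tr}(ASA)=\operatorname{tr}A-\operatorname{tr}(AKA),$$
and the minimum equals $\sum_i(2A_{ii}-A_i^TKA_i)$. For every $\tau>0$,
$$2A_{ii}-A_i^TKA_i\le\frac{\|A_i\|^2}\tau+\max_u\{2u_i-u^T(L+I/\tau)u\}\le\frac1{a^2\tau}+g_i(\tau).$$
Optimize $\tau$ separately for each $i$, use $S+\delta I$ in the statement, and let $\delta\to0$. □

In place of a disagreement estimate, we keep the energy that the averaging step dissipates.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Then, for each fixed placement,*
$$\frac d{dt}\sum_i\mathsf E\|x_i-x^*\|^2\le-\mathsf E\Big[\frac12Q_t(x)+2\sum_i\omega_ih_i(x_i)\Big]+3m\omega^2G^2 .$$

*Proof.* Consider a meeting of $\{i,j\}$, and let $\delta=\|x_i-x_j\|$. Averaging lowers the sum of squared distances by $\delta^2/2$. The step of agent $\ell\in\{i,j\}$ then raises it, in conditional expectation, by at most
$$-2\alpha_\ell h_\ell(v)+\alpha_\ell^2G^2\le-2\alpha_\ell h_\ell(x_\ell)+\alpha_\ell C\delta+\alpha_\ell^2G^2\le-2\alpha_\ell h_\ell(x_\ell)+\frac{\delta^2}8+3\alpha_\ell^2G^2 .$$
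Multiply by $r_{ij}$, sum over the pairs, and use $\gamma_i\alpha_i^2\le\omega^2$. □

We next show that the dissipated energy pays for replacing each $h_i$ by $f$. Define
$$Z_t(\pi)=\max_{x\in X^m}\Big\{\sum_i\omega_i(t)\,(f-h_i)(x_i)-\frac14Q_t(x)\Big\}.$$
This is an offset complexity in the sense of [12], and we bound it by a vector contraction argument (compare [13]). We use the Sudakov–Fernique inequality in the following form [14]. If Gaussian vectors $Y$ and $Y'$ have equal means, and $\mathsf E(Y_k-Y_l)^2\le\mathsf E(Y'_k-Y'_l)^2$ for all $k,l$, then $\mathsf E\max_kY_k\le\mathsf E\max_kY'_k$. By approximation, the same holds for continuous processes on a compact set.

**Lemma 4.** *Let Assumptions 1 and 3 hold, and let $a=\sqrt n\,C\omega/D$. Then*
$$\mathsf E[Z_t]\le36\,m\omega\sqrt n\,CD\,\Psi_t(a).$$

*Proof.* Draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,m\}$. Construct $\pi$ as follows. Give each value that was drawn to one of the agents who drew it, chosen uniformly. Then assign the unused values to the remaining agents by a uniform bijection.

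The joint law of $(J,\pi)$ is invariant under relabeling of the agents and of the values. Hence $\pi$ is uniform and, given $\pi$, we have $J_i=\pi(i)$ with probability $1-(1-1/m)^m$, while the other values of $J_i$ are equally likely. Since $\sum_\ell(f-f_\ell)=0$, it follows that
$$\mathsf E[f-f_{J_i}\mid\pi]=\theta\,(f-h_i),\qquad \theta=1-(1-1/m)^{m-1}\ge\tfrac12 .$$
Let $J'$ be an independent copy of $J$. By Jensen's inequality,
$$\mathsf E[Z_t]\le\mathsf E\max_x\Big\{\theta^{-1}\sum_i\omega_i(f_{J'_i}-f_{J_i})(x_i)-\tfrac14Q(x)\Big\}.$$

The summands are independent and symmetric, so we may multiply them by independent signs. By Jensen's inequality again, we may replace the signs by $\eta_i/\mathsf E|\eta_i|$, where the $\eta_i$ are independent standard Gaussians and $\mathsf E|\eta_i|\ge2/3$. Given $J$ and $J'$, the resulting process is $\sum_i\eta_i\phi_i(x_i)-\frac14Q(x)$, where each $\phi_i$ is $6C\omega$-Lipschitz. The Sudakov–Fernique inequality gives
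$$\mathsf E[Z_t]\le\mathsf E\max_x\Big\{6C\omega\sum_i\zeta_i^T(x_i-x^*)-\tfrac14Q(x)\Big\},$$
with independent standard Gaussian vectors $\zeta_i\in\mathbb R^n$.

Fix a positive definite diagonal $S$, and add the nonnegative quantity $\frac14\sum_iS_{ii}(D^2-\|x_i-x^*\|^2)$ inside the maximum. Drop the constraint $x\in X^m$ and maximize the quadratic in each of the $n$ coordinates. We obtain
$$\mathsf E[Z_t]\le\frac{D^2}4\operatorname{tr}S+36\,nC^2\omega^2\operatorname{tr}(L+S)^{-1}\le36\,aD^2\big(a^{-1}\operatorname{tr}S+a\operatorname{tr}(L+S)^{-1}\big).$$
Lemma 2 completes the proof. □

For the dimension-free bound we use stability under an exchange of two functions. The argument combines the nonsmooth stability estimate of [15] with propagation through the network as in [16, 17]. We call $f_\ell$ strongly convex with constant $\sigma\ge0$ if $(\nabla f_\ell(x)-\nabla f_\ell(y))^T(x-y)\ge\sigma\|x-y\|^2$ on $X$. We couple the runs for all placements by giving them the same meetings and initial points, and conditionally independent errors.

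**Lemma 5.** *Let Assumptions 1–4 hold. Let each $f_\ell$ be strongly convex with constant $\sigma\ge0$, where $2\sigma\omega\le1$. Given $T>0$, put*
$$\tau=\min\{T,\ \rho/(\sigma\omega)\},\qquad\beta=100\,\omega G\,(\sqrt\tau+\tau/m). \tag{4}$$
*If $x$ and $x'$ are the runs for two placements that differ by a transposition, then $\mathsf E\|x_i(t)-x_i'(t)\|\le\beta$ for all $i$ and all $t\le T$.*

*Proof.* Let $u_i=\mathsf E\|x_i-x_i'\|^2$ and $M=\max_i\sup_{t\le T}u_i(t)$. Let $\chi$ be the indicator vector of the two transposed agents. At a meeting of $\{i,j\}$, we have $\mathsf E\|v-v'\|^2\le(u_i+u_j)/2$ and
$$(v-v')^T\big(\nabla h_i(v)-\nabla h_i'(v')\big)\ge\sigma\|v-v'\|^2-2C\chi_i\|v-v'\|.$$
Therefore
$$\mathsf E\|x_i^+-x_i'^+\|^2\le(1-2\sigma\alpha_i)\frac{u_i+u_j}2+4\alpha_iC\sqrt M\chi_i+4\alpha_i^2G^2 .$$
It follows that, componentwise,
$$\dot u\le-L_tu-\frac{\sigma\omega}\rho u+4\omega^2G^2\mathbf 1+4\omega C\sqrt M\chi,\qquad u(0)=0 .$$
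Integrating against the nonnegative matrices $\Phi(t,s)$ and using Lemma 1, we get
$$M\le4\omega^2G^2\tau+8\omega C\sqrt M\,(\tau/m+12\sqrt\tau).$$
Hence $\sqrt M\le2\omega G\sqrt\tau+8\omega C(\tau/m+12\sqrt\tau)\le\beta$. □

## 4 Error Bounds

Our main upper bound is the following.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $a=\sqrt n\,C\omega/D$. Then, for all $T>0$,*
$$e_T\le\rho\Big(\frac{D^2}{2\omega T}+\frac32\omega G^2+36\sqrt n\,CD\ \frac1T\int_0^T\Psi_t(a)\,dt\Big). \tag{5}$$
*If Assumption 4 also holds, then*
$$\limsup_{T\to\infty}e_T\le\rho\Big(432\,(n^2C^4D^2\omega)^{1/3}+72\,CD\sqrt{n/m}+\frac32\omega G^2\Big). \tag{6}$$

*Proof.* Since $f\ge0$ on $X$, the definition of $Z_t$ gives
$$\frac\omega\rho\sum_if(x_i)\le\sum_i\omega_if(x_i)\le\sum_i\omega_ih_i(x_i)+\frac14Q_t(x)+Z_t(\pi).$$
We integrate this relation and use Lemma 3. For every placement, we obtain
$$\frac1{mT}\int_0^T\sum_i\mathsf E[f(x_i(t))\mid\pi]\,dt\le\rho\Big(\frac{D^2}{2\omega T}+\frac32\omega G^2+\frac1{m\omega T}\int_0^TZ_t(\pi)\,dt\Big). \tag{7}$$
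Averaging over $\pi$ and applying Lemma 4 gives (5). Lemma 1 then gives (6). □

Relation (7) holds for each placement separately, which lets us relax Assumption 3 in two ways.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold with a static matrix $P$.*

*(a) For every $u>0$, the fraction of placements whose limiting error exceeds the right side of (6) by more than $6\rho CDu$ is at most $e^{-mu^2}$.*

*(b) Let the agents move among the vertices, one agent per vertex, carrying their functions and iterates. Let $P$ and the stepsizes be attached to the vertices. Suppose that the placement $\pi_t$ is piecewise constant, that it evolves independently of the meetings and errors, and that its law tends to the uniform law. Then (6) holds for every initial placement.*

*Proof.* (a) Suppose that a function of a uniform permutation changes by at most $b$ under every transposition. By the Azuma–Hoeffding inequality (see [18]), it exceeds its mean by more than $s$ with probability at most $\exp(-s^2/(2mb^2))$. Since $|f_\ell|\le CD$ on $X$, this applies to $Z$ with $b=4\omega CD$. Take $s=6m\omega CDu$ and use (7).

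(b) A move does not change $\sum_i\|x_i-x^*\|^2$. Conditionally on the motion, (7) therefore holds with $Z(\pi_t)$ in the integral. As $t\to\infty$, $\mathsf E[Z(\pi_t)]$ tends to the expectation bounded in Lemma 4. □

Part (b) applies when neighbors exchange positions at any positive Poisson rate, however small. The speed of the motion affects only the time needed to reach the bound.

The next bound does not involve the dimension, and it holds for the current iterate of every agent. Its proof adapts the moving reference point of [19] to a network.

**Proposition 2.** *Under the conditions of Lemma 5, with $\beta$ as in (4), we have for all $i$ and all $0<H\le T$,*
$$\mathsf E[f(x_i(T))]\le\frac{2\rho D^2}{\omega H}+2\rho\,(4C\beta+\omega G^2)\ln(1+H)+\frac12\omega C^2 .$$

*Proof.* Call a random point $y=y^\pi\in X$ *stable* if $\mathsf E\|y^\pi-y^{\pi'}\|\le\beta$ whenever $\pi$ and $\pi'$ differ by a transposition. The substitution $\pi\to\pi\circ(i\,j)$ gives $\mathsf E[f_{\pi(j)}(y^\pi)]=\mathsf E[f_{\pi(i)}(y^{\pi\circ(i\,j)})]$. Averaging over $j$, we see that every stable point satisfies
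$$|\mathsf E[f(y)-h_i(y)]|\le C\beta. \tag{8}$$

Define $\lambda(t)$ by $1/\lambda(t)=2\omega+\omega(T-t)/(2\rho)$. We introduce auxiliary points with $z_i(T-H)=x^*$. When $i$ meets $j$ at time $t$, we set
$$w=\tfrac12(z_i+z_j),\qquad z_i^+=\frac{w+sv}{1+s},\qquad s=2\lambda(t)\alpha_i\le1,$$
and likewise for $j$.

The points $x_i(t)$ are stable by Lemma 5. Hence the numbers $\mathsf E\|z_i-z_i'\|-\beta$ satisfy a homogeneous linear differential inequality with nonnegative off-diagonal coefficients. They start negative, so they remain nonpositive. Thus the points $z_i(t)$ are stable, and so are the convex combinations $v$ and $z_i^+$.

By convexity,
$$f(z_i^+)\le f(w)+s\big(f(v)-f(z_i^+)\big).$$
By (2), the subgradient inequality and (8),
$$\lambda\,\mathsf E\|x_i^+-z_i^+\|^2\le\frac{\lambda\,\mathsf E\|v-w\|^2}{(1+s)^2}-s\,\mathsf E[f(v)-f(z_i^+)]+\lambda\alpha_iB,$$
where $B=4C\beta+\omega G^2$. Let $\varphi_i=\mathsf E[f(z_i)+\lambda\|x_i-z_i\|^2]$. We add the two relations, and use convexity and $(1+s)^{-2}\le1-s/2$. The value of $\varphi_i$ after the meeting is then at most
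$$\frac{\varphi_i+\varphi_j}2-\frac12\lambda^2\alpha_i\,\mathsf E\|x_i-z_i\|^2+\lambda\alpha_iB .$$

Since $\dot\lambda=\lambda^2\omega/(2\rho)\le\lambda^2\omega_i/2$, we get $\dot\varphi\le-L_t\varphi+\lambda\omega B\mathbf 1$. Therefore
$$\varphi_i(T)\le\lambda(T-H)D^2+B\int_{T-H}^T\lambda\omega\,dt\le\frac{2\rho D^2}{\omega H}+2\rho B\ln(1+H).$$
Finally, $f(x_i)\le f(z_i)+\lambda(T)\|x_i-z_i\|^2+C^2/(4\lambda(T))$, and $\lambda(T)=1/(2\omega)$. □

With $C,\nu,D,\rho$ fixed, Proposition 2 has three consequences, each valid for every agent and in every dimension.

- For convex functions and $2\le T\le m^2$, the choice $\omega=T^{-3/4}$, $H=T$ gives error $O(T^{-1/4}\ln T)$.
- For $\sigma>0$ and $\omega\le1/2$, the choice $H=\omega^{-2}$ gives $\limsup_T\mathsf E[f(x_i(T))]=O\big((\sqrt{\omega/\sigma}+1/(\sigma m))\ln(1/\omega)\big)$.
- For convex functions and $\omega\le1/2$, let each agent add $\frac12\omega^{1/3}\|x-x_0\|^2$ to its function, with a fixed $x_0\in X$. If $m\ge\omega^{-2/3}$, the same limit for the original problem is $O(\omega^{1/3}\ln(1/\omega))$.

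## 5 Lower Bounds

In this section the network is static, $\omega\le1$, $X=[0,1]$, there are no errors, and all agents start at $0$. Among the numbers $s_1,\dots,s_m$, let $\lfloor m/2\rfloor$ equal $1$, let $\lfloor m/2\rfloor$ equal $-1$, and let the remaining one, if any, equal $0$. For $0<\kappa\le1$, consider
$$f_\ell(x)=(\kappa-s_\ell)\,x. \tag{9}$$
Then $f(x)=\kappa x$, $C=2$ and $D=1$.

Let $x^\kappa$ be the run on (9), with the same meetings, placement and stepsizes for all $\kappa$. We allow the stepsizes to be random, independently of the meetings. Write
$$\xi_i=s_{\pi(i)},\qquad W(z)=\sum_i\omega_i\xi_iz_i,\qquad\langle Y\rangle=\frac1{mT}\int_0^T\mathsf E[Y(t)]\,dt .$$
The error of $x^\kappa$ is $e_T(\kappa)=\kappa\langle\mathbf 1^Tx^\kappa\rangle$.

**Lemma 6.** *Let $z\in[0,1]^m$ be a random vector that, jointly with the placement and the stepsizes, is independent of the meetings. Let $\Delta=10\omega^2+1/T$. Then*
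$$\langle W(x^\kappa)\rangle\ge\big\langle W(z)-Q(z)-\omega\kappa\mathbf 1^Tz+\tfrac14Q(x^\kappa-z)\big\rangle-\Delta. \tag{10}$$
*Moreover, for $\kappa\le1/2$,*
$$\langle Q(x^\kappa-x^{2\kappa})\rangle\le4\omega\,(e_T(\kappa)+\omega). \tag{11}$$

*Proof.* Put $x=x^\kappa$ and $d=x-z$. At a meeting of $\{i,j\}$, averaging changes $\|d\|^2$ by $\frac12(z_i-z_j)^2-\frac12(d_i-d_j)^2$. The step of agent $\ell\in\{i,j\}$ adds at most
$$2\alpha_\ell(\xi_\ell-\kappa)d_\ell+2\alpha_\ell|x_i-x_j|+4\alpha_\ell^2 .$$
We also have $2\alpha_\ell|x_i-x_j|\le\frac18(z_i-z_j)^2+\frac18(d_i-d_j)^2+16\alpha_\ell^2$. Hence
$$\frac d{dt}\mathsf E\|d\|^2\le\mathsf E\Big[\tfrac32Q(z)-\tfrac12Q(d)+2W(d)+2\omega\kappa\mathbf 1^Tz\Big]+20m\omega^2 .$$
Integrating and using $\|d(0)\|^2\le m$ gives (10).

Now put $d=x^\kappa-x^{2\kappa}$. The projection is monotone and nonexpansive, so by induction $0\le d_\ell^+\le(d_i+d_j)/2+\alpha_\ell\kappa$ at every meeting. Expanding the square as in Lemma 3, and using $d\le x^\kappa$, we find
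$$\frac d{dt}\mathsf E\|d\|^2\le\mathsf E\big[-\tfrac12Q(d)+2\omega\kappa\mathbf 1^Tx^\kappa\big]+3m\omega^2\kappa^2 .$$
Since $d(0)=0$, relation (11) follows. □

Next we construct the vector $z$ to be used in (10). We write $\Psi=\Psi(\omega)$ and $\Lambda=\log_2(36/\Psi)$.

**Lemma 7.** *Let $\zeta\in\{-1,1\}^m$ be uniformly distributed. There is $z=z(\zeta)\in[0,1]^m$ such that*
$$Q(z)\le\omega\,\zeta^Tz,\qquad\frac1m\mathsf E[\zeta^Tz]\ge\frac\Psi{288\Lambda}.$$
*If $g_i$ does not depend on $i$, the last bound can be replaced by $\Psi/144$.*

*Proof.* For a value of $\tau$ chosen below, let $y=\omega(L+I/\tau)^{-1}\zeta$ and $z_i=P_X[y_i]$. The projection is monotone and nonexpansive, and $z_iy_i\ge0$. Thus
$$Q(z)\le z^TLy=z^T(\omega\zeta-y/\tau)\le\omega\,\zeta^Tz .$$

Write $y_i=b\zeta_i+Y$, where $b=\omega g_i(\tau)$ and $Y$ is symmetric and independent of $\zeta_i$. Then
$$\mathsf E[\zeta_iz_i]=\tfrac12\mathsf E\big[P_X[Y+b]-P_X[Y-b]\big]\ge0 .$$
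Also, $b^2+\mathsf E[Y^2]=\omega^2[(L+I/\tau)^{-2}]_{ii}\le\omega^2\tau g_i(\tau)$. If the last quantity is at most $1/8$, then $b\le1/2$, and by Chebyshev's inequality $0\le Y\le1/2$ with probability at least $1/4$. Hence
$$\mathsf E[\zeta_iz_i]\ge\omega g_i(\tau)/8\qquad\text{whenever }\ \omega^2\tau g_i(\tau)\le1/8. \tag{12}$$

The function $\tau g_i(\tau)$ increases continuously from $0$ to $\infty$. Define $\tau_i$ by $\omega^2\tau_ig_i(\tau_i)=1/8$, and put $q_i=\omega g_i(\tau_i)=1/(8\omega\tau_i)$. Then $q_i^2=g_i(\tau_i)/(8\tau_i)\le1$, and (3) gives $\sum_iq_i\ge m\Psi/9$.

The agents with $q_i>\Psi/18$ contribute at least $m\Psi/18$ to this sum, and their values lie in at most $\Lambda$ dyadic intervals. So, for some $q$, the agents with $q/2<q_i\le q$ contribute at least $m\Psi/(18\Lambda)$.

Take $\tau=1/(8\omega q)$. For these agents $\tau\le\tau_i<2\tau$, and hence $g_i(\tau)\ge g_i(\tau_i)/2$. By (12), $\mathsf E[\zeta_iz_i]\ge q_i/16$ for each of them, which proves the bound. If all $g_i$ coincide, take $q=q_1$. □

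We can now show that (5) is nearly sharp on every network.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. For every static matrix $P$ and every $\omega\le1$, there are stepsizes with $\omega_i\in\{\omega/2,\omega\}$ and a problem of the form (9) such that, under Assumption 3,*
$$\limsup_{T\to\infty}e_T\ge\frac{c\,\Psi(\omega)}{\log_2^4(36/\Psi(\omega))}.$$

*Proof.* Let $\omega_i=\omega(3+\eta_i)/4$, where the $\eta_i$ are independent uniform signs, independent of everything else. Put $\zeta_i=\eta_i\xi_i$ if $\xi_i\ne0$, and $\zeta_i=\eta_i$ otherwise. Then $\zeta$ is uniform and independent of $\pi$, and
$$\omega_i\xi_i=\tfrac\omega4\,(3\xi_i+\zeta_i|\xi_i|).$$
Take $z(\zeta)$ from Lemma 7. Since $\mathsf E[\xi_i]=0$ and $\mathsf E|\xi_i|\ge2/3$, we have $\mathsf E[W(z)]\ge\frac\omega6\mathsf E[\zeta^Tz]$. Therefore
$$\langle W(z/12)-Q(z/12)\rangle\ge\frac\omega{144}\langle\zeta^Tz\rangle\ge\omega\mu,\qquad\mu=\frac\Psi{144\cdot288\,\Lambda}.$$

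Let $K=\lceil\log_2(2/\mu)\rceil$, so that $K=O(\Lambda)$, and let $\kappa_k=2^{-k}$ for $0\le k\le K$. Fix $T\ge\omega^{-2}$, so that $\Delta\le11\omega^2$, and put $e=\max_ke_T(\kappa_k)$. Applying (10) with $z/12$ gives
$$\langle W(x^{\kappa_K})\rangle\ge\omega\mu/2-11\omega^2. \tag{13}$$

We now bound the same quantity from above in terms of $e$. For $\kappa_0=1$ no step is positive, so $x^{\kappa_0}=0$ at all times. By (11) and the triangle inequality for the seminorm $\langle Q(\cdot)\rangle^{1/2}$,
$$\langle Q(x^{\kappa_k})\rangle\le4K^2\omega(e+\omega)\qquad\text{for all }k\le K .$$
Let $\bar x^k$ be the average over $[0,T]$ of the conditional expectation of $x^{\kappa_k}$ given $(\pi,\eta)$. Apply (10) with $\kappa=\kappa_{k-1}$ and $z=\bar x^k$. Since $W$ is linear and $Q$ is convex,
$$\langle W(x^{\kappa_k})\rangle-\langle W(x^{\kappa_{k-1}})\rangle\le4K^2\omega(e+\omega)+2\omega e+11\omega^2\le15K^2\omega(e+\omega).$$
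Summing over $k$ and comparing with (13), we obtain
$$e+\omega\ge\mu/(52K^3). \tag{14}$$

It remains to remove $\omega$ from the left side. Take $\kappa=1/2$. An agent has $\xi_i=1$ with probability at least $1/3$, and in that case $x_i\ge\alpha_i/2\ge\omega/(4\gamma_i)$ from its first tick onward. As $T\ge1$, this period covers at least a third of $[0,T]$ in expectation. Also $\frac1m\sum_i1/\gamma_i\ge1/2$. Hence $e\ge\omega/144$, and (14) gives $e\ge c\Psi/\Lambda^4$.

Thus, for each $T\ge\omega^{-2}$, some $k$ and some realization of $\eta$ have error at least $c\Psi/\Lambda^4$. There are finitely many such pairs, so one of them works for arbitrarily large $T$. □

To compare this with (5), note that $\Psi(s\omega)\le\max\{s,1/s\}\Psi(\omega)$ for $s>0$. Moreover, $g_i(\tau)\ge(\gamma_i/2+1/\tau)^{-1}$ implies that the $i$-th infimum in $\Psi(\omega)$ is at least $\omega/(2\gamma_i)$, so $\omega\le4\Psi(\omega)$. Fix $n$, $\nu$, $C\ge2$, $D\ge1$ and $\rho\ge2$. Then, on every static network and for every $\omega\le1$,
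$$\frac{c\,\Psi(\omega)}{\log_2^4(36/\Psi(\omega))}\ \le\ \text{worst-case limiting error}\ \le\ c'\,\Psi(\omega), \tag{15}$$
where the worst case is over the admissible problems and stepsizes, and $c'$ depends only on the fixed parameters.

On a ring the logarithm can be removed, even with equal stepsizes.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. Consider the ring with uniform neighbor selection and $\alpha_i=\omega/2$, under Assumption 3. Let $\omega\le c$, $m\ge\omega^{-2/3}/c$ and $T\ge\omega^{-4/3}/c$. Then, for problem (9) with $\kappa=\omega^{1/3}/5000$,*
$$e_T\ge c\,\omega^{1/3}\qquad\text{and}\qquad\frac1{mT}\int_0^T\sum_i\mathsf E\big[(x_i-\bar y)^2\big]\,dt\ge c,$$
*where $\bar y=\frac1m\sum_jx_j$.*

*Proof.* Return probabilities on the ring dominate those on the integers. Hence $g_i(\tau)\ge(\tau^{-2}+2/\tau)^{-1/2}\ge\sqrt{\tau/3}$ for $\tau\ge1$. Treating $\tau\le\omega^{-4/3}$ and $\tau>\omega^{-4/3}$ separately in (3) gives $\Psi\ge\omega^{1/3}/2$.

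We can generate $\xi$ from a uniform sign vector $\zeta$ by flipping randomly chosen entries of the majority sign, and setting one of that sign to zero if $m$ is odd. Then $\mathsf E\|\xi-\zeta\|_1=\mathsf E|\mathbf 1^T\zeta|\le\sqrt m$. With $z$ from Lemma 7 and $b=1/5000$, it follows that
$$\langle W(z/2)-Q(z/2)\rangle\ge\omega\big(\Psi/576-m^{-1/2}\big)\ge\omega\big(4b\,\omega^{1/3}-m^{-1/2}\big).$$
For small $c$, we have $m^{-1/2}\le b\omega^{1/3}$ and $\Delta\le b\omega^{4/3}$. Put $w=\langle W(x)\rangle$. Relation (10), applied first with $z/2$ and then with $0$, gives
$$w\ge b\,\omega^{4/3},\qquad\langle Q(x)\rangle\le4(w+\Delta)\le8w .$$

Let $\tilde x=x-\bar y\mathbf 1$. Since $\mathbf 1^T\xi=0$, we have $W(x)=\omega\,\xi^T\tilde x$. Also $\mathsf E[\xi\xi^T]\preceq2(I-\mathbf 1\mathbf 1^T/m)$, so Lemma 1 gives $\langle\xi^T(L+I/\tau)^{-1}\xi\rangle\le22\sqrt\tau$. By the Cauchy–Schwarz inequality, for every $\tau>0$,
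$$w^2\le22\,\omega^2\sqrt\tau\,\big(8w+\langle\|\tilde x\|^2\rangle/\tau\big).$$
Choosing $\sqrt\tau=w/(352\,\omega^2)$ yields
$$\langle\|\tilde x\|^2\rangle\ge\frac{w^3}{15488\,\omega^4}\ge\frac{b^3}{15488}.$$
This is the second claim. The first follows from $\mathbf 1^Tx\ge\|x\|^2\ge\|\tilde x\|^2$. □

Some condition on the placement is necessary for (6). On a ring with $m$ even, put all the functions with $s_\ell=1$ on one arc, and take $\kappa=1/2$. Lemma 6 does not use Assumption 3, so we may apply (10) with $z$ the indicator of that arc. Since $W(x)\le\omega\mathbf 1^Tx$, the limiting error is at least $\frac18-5\omega-\frac1{2m\omega}$.

## 6 Discussion

For typical placements, the limiting error is governed by how often a random walk returns to its starting point, and not by how long it takes to mix. On the $d$-dimensional torus, the return probability at time $t$ is of order $1/m+(1+t)^{-d/2}$. For $\omega\le1/2$, this gives the following orders for $\Psi(\omega)$.

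| Network | Order of $\Psi(\omega)$ |
|---|---|
| Ring (the largest possible under Assumption 4) | $\omega^{1/3}+m^{-1/2}$ |
| Two-dimensional torus | $\omega\ln(1/\omega)+m^{-1/2}$ |
| Torus of fixed dimension $d\ge3$, or complete graph | $\omega+m^{-1/2}$ |

A planar grid is thus as good as a complete graph up to logarithms. The imbalance term of [1], which is $(\rho-1)CD$ in our normalization, is replaced by a term of order $m^{-1/2}$. By (15), this term cannot be improved by more than a polylogarithmic factor when $\rho=2$.

Several questions remain open. We do not know the correct dependence of (5) on the dimension, or whether the logarithms in (15) are needed. Proposition 1 controls the average over the agents, and our limiting bounds for each individual agent require strong convexity or regularization. Finally, the lower bounds concern method (2) only, and methods that store more than one vector per agent may do better.
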